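# How Many Steps Does Optimal Subsampling Need? Minimax Bounds for Multinomial Logistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal subsampling for categorical responses usually takes two steps: a pilot sample, and then a sample guided by the pilot. This paper determines what further steps gain. We consider Poisson schemes that retain $n$ of $N$ independent and identically distributed points in $k$ steps and compute their sampling probabilities from the points already retained. Category probabilities are estimated in squared Hellinger loss, with no condition on the covariate distribution or on the size of the coefficients. For logistic regression with $d\ge 2k+3$ coefficients and Bayes error at most $B$, the minimax risk for every fixed even $k$ is, up to logarithmic factors,
$$\frac dN+\frac{dB}{n}+\Big(\frac dn\Big)^{k/2}.$$
Thus two steps have the same worst-case rate as uniform subsampling. Three steps attain the best rate of any number of steps once $B\ge (d/n)^{1/2}$. The upper bound holds for all four standard multinomial links, and misspecification and random outliers enter it additively. Its estimator switches among $k$ fitted models. A scheme that must report one coefficient vector needs order $d$ steps to reach the best rate when $B$ and $n/N$ are small enough. Up to logarithms, $d$ steps suffice if the model is correct, $B$ is known and $n\gtrsim d^3$.

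*Key words and phrases:* Boosting; Categorical data; Local case-control sampling; Minimax risk; Poisson subsampling.

## 1. Introduction

When a data set is too large to analyze in full, one can fit a model to a small informative part of it. For binary responses, local case-control sampling (Fithian and Hastie, 2014) and A-optimal subsampling (Wang et al., 2018) favor points whose responses are hard to predict. Yao and Wang (2019) and Han et al. (2020) treated softmax regression. Ye, Yu and Ai derived optimal Poisson probabilities for the baseline-category, cumulative, adjacent-categories and continuation-ratio links under partial proportional odds. They also raised the questions of misspecification and outliers.

All these methods learn their probabilities from a pilot sample and then sample once more. Their justification is asymptotic: under a fixed regular distribution, a consistent pilot is as good as the true parameter. The same design underlies the more efficient estimators of Wang (2019) and Wang and Kim (2022). Wang and Xi (2026) computed the second-order cost of the pilot under smoothness conditions. Fu and Ning (2026) proved that a two-stage design is locally minimax, up to logarithms, for rare events with conditionally Gaussian covariates and costly labels. Imberg et al. (2023) formulated procedures with more stages. Without regularity conditions, the known picture is largely negative, since the whole logistic likelihood admits no small coreset (Munteanu et al., 2018).

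These results leave open whether two steps can guarantee a gain over uniform subsampling without such conditions, and how many steps are needed if they cannot. We make three contributions.

First, we find the minimax Hellinger risk of $k$-step Poisson subsampling for fixed even $k$, up to logarithms, among schemes that learn only from retained points. The second step does not improve the worst-case rate, and the third does. The lower bound is proved in the binary case, where all four links coincide.

Second, we attain this rate by a one-pass algorithm that applies to every link and needs no assumption on the distribution. Misspecification and outliers add their own size to the risk, up to a factor of order $k$.

Third, we show that insisting on one coefficient vector is expensive. When the Bayes error and the sampling fraction are small, it raises the number of steps to order $d$. We match this up to logarithms for correct models with known Bayes error and $n\gtrsim d^3$.

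The closest earlier result comes from boosting. For noise-free binary labels, boosting by filtering (Schapire, 1990; Freund, 1995) turns $k$ classifiers of error $\delta$ into one of error $O_k(\delta^{\lceil k/2\rceil})$. It relies on seeing where earlier fits are wrong, which is impossible when the target is a probability. Our algorithm uses an observable substitute. Haghtalab et al. (2025) studied a trade-off between rounds and samples in a different model, in which the learner draws from finitely many given distributions. Hazan et al. (2014) and Foster et al. (2018) showed that prediction outside the logistic model can improve the sample size. Here it improves the number of steps.

Section 2 describes the models and the sampling schemes. Section 3 gives the algorithm and the minimax bounds. Section 4 treats likelihood fitting and the estimation of coefficients. Section 5 discusses robustness, and Section 6 concludes. All proofs are in the Supplementary Material.

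## 2. Preliminaries

### 2.1 Multinomial Logistic Models

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent with common law $P$, where $y_i\in\{1,\dots,J\}$ and $N,J\ge2$. Write $\pi(y|x)$ for the true category probabilities. For $\beta=(\beta_0^T,\dots,\beta_{J-1}^T)^T\in\mathbb R^d$ and $j<J$, put $\eta_j=x_{(0)}^T\beta_0+x_{(j)}^T\beta_j$. The baseline-category, cumulative, adjacent-categories and continuation-ratio models define $\pi_\beta(\cdot|x)=(\pi_1,\dots,\pi_J)$ by equating $\eta_j$ to, respectively,
$$\log\frac{\pi_j}{\pi_J},\qquad \log\frac{\pi_1+\dots+\pi_j}{\pi_{j+1}+\dots+\pi_J},\qquad \log\frac{\pi_j}{\pi_{j+1}},\qquad \log\frac{\pi_j}{\pi_{j+1}+\dots+\pi_J}.\tag{2.1}$$
For the cumulative link we replace $\eta_j$ by $\max_{i\le j}\eta_i$. This changes nothing where the model is valid, and it defines $\pi_\beta$ everywhere. For all four links, $\pi_\beta(y|x)<1$.

For probability vectors $p,q$, let $h^2(p,q)=1-\sum_y\sqrt{p_yq_y}$. The loss of an estimate $q(\cdot|x)$, the approximation error of the model, and the Bayes error are
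$$H_P(q)=E_x\,h^2\{\pi(\cdot|x),q(\cdot|x)\},\qquad A(P)=\inf_\beta H_P(\pi_\beta),\qquad B(P)=E_x\{1-\max_y\pi(y|x)\}.\tag{2.2}$$
In a regular model with true parameter $\beta^*$ and Fisher information $I$, the loss $H_P(\pi_\beta)$ is locally $(\beta-\beta^*)^TI(\beta-\beta^*)/8$. It is thus a standardized squared error that remains meaningful when $I$ is singular. The Bayes error is small when the response is usually predictable, as with rare events.

Throughout, $L=\log(NJ)$, and $c,C$ denote positive absolute constants.

### 2.2 General $k$-Step Poisson Subsampling Algorithm

The *history* of a scheme consists of a random seed and the points retained so far, with their indices and the steps at which they were retained.

**Algorithm 1: General $k$-step scheme.** For $t=1,\dots,k$:

1. Use the history to choose functions $a_{t,i}(x,y)\in[0,1]$, $i=1,\dots,N$.
2. Scan the data in order. Retain each point $i$ not yet retained with probability $a_{t,i}(x_i,y_i)$, using independent coins. The scan may be halted at any time on the basis of the history.

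The output $\hat\pi$ is any function of the final history.

A scheme has *budget* $n$ if it retains at most $n$ points in expectation under every law considered. Local case-control sampling is a two-step scheme. So is A-optimal Poisson subsampling when its Hessian and normalizing constant are estimated from the pilot. Methods that also store sums over discarded points lie outside this class.

For $a(x,y)\in[1/N,1]$, write $q^a(y|x)\propto a(x,y)q(y|x)$. The response of a point retained with probability $a$ has conditional law $\pi^a$. We fit this law using the following lemma and fact.

**Lemma 1.** *Given at most $2N$ covariate values, $\mathbb R^d$ can be partitioned into at most $e^{23dL}$ classes such that, within a class, each $\pi_\beta(y|x)$ at these values varies by at most $(NJ)^{-20}$.*

**Fact** (Birgé, 2006; Baraud and Birgé, 2018). *Let $y_1,\dots,y_m$ be independent with arbitrary laws $p_1,\dots,p_m$, and let $\mathcal Q$ be a finite set of $m$-tuples of laws. There is an estimator $\hat q\in\mathcal Q$ with*
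$$E\sum_ih^2(p_i,\hat q_i)\le C\Big\{\min_{q\in\mathcal Q}\sum_ih^2(p_i,q_i)+\log(2|\mathcal Q|)\Big\}.$$

The *robust fit* applies this estimator to the laws $\pi_\beta^a(\cdot|x_i)$ of the retained responses, with one $\beta$ from each class of Lemma 1. For an empty sample it returns zero.

## 3. Optimal $k$-Step Subsampling and its Limits

The algorithm maintains three functions of $x$. The first is a current estimate $q_t(\cdot|x)$. The second, $w_t(x)$, measures how well the sampling design protected that estimate at $x$. The third, $u_t(x)$, records how much the fits have disagreed at $x$. All three are computed when needed from the stored coefficient vectors. We suppress $x$ below.

**Algorithm 2: Subsampling by surprise and disagreement.** Let $\delta=C_0k^2dL/n$, where $C_0$ is an absolute constant, and let $r=\max(\delta^{k/2},1/N)$. Start with $q_0$ uniform and $w_0=u_0=r$. For $t=1,\dots,k$:

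1. Set
$$a_t(y)=\min\Big[1,\ \frac{4u_{t-1}}{\delta}+2\min\Big(1,\frac{w_{t-1}}\delta\Big)\{1-q_{t-1}(y)\}\Big].\tag{3.3}$$
2. Scan a fresh block of $\lfloor N/k\rfloor$ points, retaining each with probability $a_t$. Halt if $\lfloor n/k\rfloor$ have been retained.
3. Compute the robust fit $\hat\beta_t$ from these points, and put $\tilde q_t=\pi_{\hat\beta_t}$.
4. Set
$$v_t=\min\Big\{1,\min_y\frac{a_t(y)}{1-\tilde q_t(y)}\Big\},\qquad w_t=\max(w_{t-1},v_t),$$
$$u_t=\max\{u_{t-1},\ \min(w_{t-1},v_t)\,h^2(\tilde q_t,q_{t-1})\}.$$
Let $q_t=\tilde q_t$ where $v_t>w_{t-1}$, and $q_t=q_{t-1}$ elsewhere.

Output $\hat\pi=q_k$.

The factor $1-q_{t-1}(y)$ in (3.3) is the local case-control probability of Fithian and Hastie (2014). The term $4u_{t-1}/\delta$ adds sampling, regardless of the response, where earlier fits conflict.

**Theorem 1.** *Take any link in (2.1), and suppose that $n\le N$ and $\delta\le1$. Algorithm 2 reads each point at most once and retains at most $n$ points. For every law $P$,*
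$$E\,H_P(\hat\pi)\le C\Big\{kA(P)+\frac{k^2dL}{N}+\delta B(P)+\delta^{k/2}\Big\}.\tag{3.4}$$

**Remark 1.** The algorithm does not need to know $A(P)$ or $B(P)$. The exponent $k/2$ has a simple source. At every $x$, each step either makes $w_t=1$ or multiplies $w_tu_t$ by at least $1/\delta$. Since $u_t\le w_t$, the weight $w_t$ climbs from $\delta^{k/2}$ to one within $k$ steps.

For the lower bounds take $J=2$, so that $\pi_\beta(1|x)=1/(1+e^{-x^T\beta})$ with $x\in\mathbb R^d$. Let $\mathcal P(B)$ consist of all laws that follow this model and have $B(P)\le B$. Define
$$R_k=\inf\ \sup_{P\in\mathcal P(B)}E\,H_P(\hat\pi),$$
where the infimum is over all $k$-step schemes with budget $n$. These schemes may rescan the data and use unlimited computation.

**Theorem 2.** *Let $0<B\le1/2$ and $2\le d\le n\le N$. For every $k$,*
$$R_k\ge c\Big(\frac dN+\frac{dB}n\Big).\tag{3.5}$$
*If also $d\ge2k+3$, then*
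$$R_k\ge\frac1{16}\Big(\frac{d}{2880\,k^2n}\Big)^{\lceil k/2\rceil}.\tag{3.6}$$

**Corollary 1.** *Fix an even $k$, and let $0<B\le1/2$ and $2k+3\le d\le n\le N$. With constants depending only on $k$,*
$$c_k\le\frac{R_k}{d/N+dB/n+(d/n)^{k/2}}\le C_kL^{k/2}.$$

Up to logarithms, and for $d\ge 11$, the first cases are as follows.

| Steps | Minimax risk |
|---|---|
| 1 or 2 | $d/n$ |
| 3, if $B\ge(d/n)^{1/2}$ | $d/N+dB/n$ |
| 4 | $d/N+dB/n+(d/n)^2$ |
| Unlimited | $d/N+dB/n$ |

**Remark 2.** The laws behind (3.6) are correctly specified quadratic logistic regressions with bounded covariates. They contain small subpopulations nested inside one another, and each step can locate only the next one. The classical pointwise asymptotics are not contradicted. Theorem 2 shows that their gain is not uniform, for any choice of two-step probabilities and estimator.

**Remark 3.** Theorem 2 transfers to every link and every $J$ if the equations $j\ge2$ have intercepts. Then $d$ is replaced by the number of unrestricted predictors in the first equation. Indeed, only two categories remain when these intercepts tend to $-\infty$ for the baseline-category link, or to $+\infty$ for the other links.

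## 4. Implementation and Estimation of Coefficients

### 4.1 Fitting by Likelihood

We claim no efficient algorithm for the robust fit. Under a correct model it can be replaced by the sampled conditional likelihood of Han et al. (2020) and Wang and Kim (2022).

**Proposition 1.** *If $\pi=\pi_{\beta^*}$ for some $\beta^*$, Theorem 1 remains true when $\hat\beta_t$ is any vector that brings $\sum\log\pi^{a_t}_\beta(y_i|x_i)$ within one of its supremum. The sum is over the points retained in step $t$.*

For the baseline-category and adjacent-categories links, this is a concave likelihood with offsets $\log a_t(x,y)$. Algorithm 2 then needs $k$ ordinary fits and at most $k$ model evaluations per data point. The maximum likelihood estimator need not exist.

### 4.2 Reporting One Coefficient Vector

At each $x$, the output of Algorithm 2 uses one of $k$ fitted models. With few steps, an output outside the model is unavoidable.

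**Theorem 3.** *Let $J=2$, $0<B\le1/2$ and $3k+3\le d\le n\le N$. For every $k$-step scheme with budget $n$ whose output has the form $\pi_{\hat\beta}$, there is $P\in\mathcal P(B)$ with*
$$\Pr\Big\{H_P(\pi_{\hat\beta})\ge \frac{c\,d}{k^3n}\Big\}\ge\frac18 .$$

To obtain one vector at the optimal rate, we return to the inverse probability weighted likelihood and add a penalty that guards against large losses at unsampled points. Put $\ell_i(\beta)=-\log\pi_\beta(y_i|x_i)$, $\Lambda=18L$ and $m=\lceil C_3dL^4\rceil$, where $C_3$ is a large absolute constant.

**Algorithm 3: Guarded weighted likelihood.**

1. Obtain $\hat\pi$ from Algorithm 2 on the first $\lceil N/2\rceil$ points, with $\lceil2L\rceil$ steps and budget $\lfloor n/3\rfloor$.
2. For each of the next $M=\lfloor\min\{N/2,n/(18B)\}\rfloor$ points, draw $U_i$ uniformly from $(0,1)$. Retain the point if $U_i\le a_i$, where $a_i=\max\{1/N,1-\hat\pi(y_i|x_i)\}$. Let $\mathcal I$ index the rest of these $M$ points. Define
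$$G(\beta)=\sum_{U_i\le a_i}\frac{\ell_i(\beta)}{a_i},\qquad f_i(\beta)=\Big\{\frac{3\ell_i(\beta)}{U_i}-\Lambda\Big\}_+\quad(i\in\mathcal I).$$
For $S\subset\mathcal I$, let $T_S(\beta)$ be the sum of the $m$ largest $f_i(\beta)$ with $i\in S$, or of all of them if $|S|<m$.
3. Find the least integer $\gamma\ge0$ for which
$$\{\beta:\ T_{\mathcal I}(\beta)\le m\Lambda/2,\ \ G(\beta)+2T_{\mathcal I}(\beta)\le\gamma\}\tag{4.7}$$
is nonempty. Output the point $\hat\beta$ of least norm in this set, or zero if there is no such $\gamma$.

The set (4.7) is convex for all four links. Section S5 solves this problem exactly by further Poisson steps, adapting the reweighting method of Clarkson (1995).

**Theorem 4.** *Take any link in (2.1). Suppose that the model is correct, that $B(P)\le B$ for a known $B\in(0,1]$, and that $Cd^3L^{13}\le n\le N$. Algorithm 3 can be run with budget $n$ in at most $CdL^5$ steps. With probability at least $0.9$,*
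$$H_P(\pi_{\hat\beta})\le CdL^5\Big(\frac1N+\frac Bn\Big).\tag{4.8}$$

If $J=2$ and $B+n/N\le c/(d^3L^5)$, Theorem 3 shows that this guarantee requires more than $d/3-1$ steps. In that regime the number of steps in Theorem 4 is optimal up to logarithms.

## 5. Discussions on Robustness

### 5.1 Model Robustness

Theorem 1 allows a wrong link or a wrong odds restriction in both the sampling and the estimation steps. The price is the term $kA(P)$. Under misspecification the theorem concerns the true category probabilities. It does not assert convergence to the full-data maximum likelihood estimator.

### 5.2 Subsampling with Possible Outliers

Ye, Yu and Ai observed that optimal probabilities favor influential points, and hence outliers. Algorithm 2 also favors them, but their effect on the risk is governed by their share of the full data.

**Corollary 2.** *Let the data have law $(1-\varepsilon)P_0+\varepsilon Q$, where $P_0$ follows the model, $Q$ is arbitrary and $\varepsilon\le1/2$. Under the conditions of Theorem 1, Algorithm 2 with the robust fit satisfies*
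$$E\,H_{P_0}(\hat\pi)\le C\Big\{k\varepsilon+\frac{k^2dL}N+\delta B(P_0)+\delta^{k/2}\Big\}.$$

The value of $\varepsilon$ need not be known. An error of order $\varepsilon$ is unavoidable even with the full data, because outliers can mask the response at a covariate value of mass $\varepsilon$.

## 6. Conclusion

For schemes that learn only from retained points, $n$ points can be worth $\min(N,n/B)$ observations, up to logarithms, whatever the covariate distribution. Two steps cannot guarantee this. Three can when $B\ge(d/n)^{1/2}$, and four can when $B\ge d/n$.

Several questions remain. For odd $k\ge3$ and very small $B$, our bounds leave a gap between the exponents $k/2$ and $(k+1)/2$. The logarithmic factors and the condition $n\gtrsim d^3$ in Theorem 4 have not been optimized. The lower bounds do not cover methods that store full-data summaries. The results are theoretical, and no numerical study is reported.

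## Supplementary Material

### S1. Auxiliary Results

Apply the triangle inequality to $\sqrt p$ and $\sqrt q$ with coordinate $y$ removed. This gives $|\sqrt{1-p_y}-\sqrt{1-q_y}|\le\sqrt2\,h(p,q)$, and hence
$$1-q_y\le2(1-p_y)+4h^2(p,q).\tag{S.1}$$

**Proof of Lemma 1.** Let $\sigma$ be the logistic function. We claim that each $\pi_\beta(y|x)$ is $J$-Lipschitz, in the maximum norm, in a list of at most $J^2$ quantities $\sigma(z^T\beta)$, where the vectors $z$ depend only on $x$.

For the cumulative and continuation-ratio links this is immediate with the quantities $\sigma(\eta_j)$. For the other two links, $\pi_y\propto e^{\xi_y}$ with $\xi_y$ linear in $\beta$. With $t_j=\sigma(\xi_y-\xi_j)$ we have $\pi_y=\{1+\sum_{j\ne y}(1/t_j-1)\}^{-1}$, whose partial derivatives are $\pi_y^2/t_j^2\le1$.

Compare each listed quantity with all multiples of $(NJ)^{-20}/J$ in $(0,1)$. This gives $s\le2NJ^3(NJ)^{20}$ affine inequalities in $\beta$. They have at most $(1+s)^d\le e^{23dL}$ patterns of truth values, and these patterns define the classes. ∎

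If $a\in[1/N,1]$, each coordinate of $\pi^a_\beta$ varies within a class by at most $2NJ(NJ)^{-20}\le1/(JN^2)$. By the Cauchy–Schwarz inequality, $h^2(p,\pi_\beta^a)$ therefore varies by at most $1/N$ for every $p$.

For a probability vector $p$ and $a\in(0,1]^J$, write $\langle a,p\rangle=\sum_ya_yp_y$, and put
$$D_a(p,q)=\langle a,p\rangle\,h^2(p^a,q^a).$$
The next lemma is a nonasymptotic, multi-category form of the factor-two variance identity of Fithian and Hastie (2014). Its hypothesis does not involve the unknown $p$.

**Lemma 2.** *We have $D_a(p,q)\le2h^2(p,q)$. If $\max_yq_y<1$ and $a_y\ge v(1-q_y)$ for all $y$, then $v\,h^2(p,q)\le4D_a(p,q)$.*

**Proof.** Let $\Phi_a=\min_{z\in\mathbb R}\sum_ya_y(\sqrt{p_y}-z\sqrt{q_y})^2$. Minimizing gives $\Phi_a=\langle a,p\rangle(1-\varrho^2)$ with $\varrho=1-h^2(p^a,q^a)$. Thus $D_a\le \Phi_a\le2D_a$, and the choice $z=1$ proves the first claim.

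For the second, $\Phi_a\ge v\Phi_{1-q}$, and Lagrange's identity gives
$$\Phi_{1-q}=\frac{\sum_{y<y'}(1-q_y)(1-q_{y'})\big(\sqrt{p_yq_{y'}}-\sqrt{p_{y'}q_y}\big)^2}{1-\sum_jq_j^2}.$$
For $y\ne y'$,
$$1-\sum_jq_j^2\le1-q_y^2-q_{y'}^2=2(1-q_y)(1-q_{y'})-(1-q_y-q_{y'})^2.$$
Hence
$$2\Phi_{1-q}\ge\sum_{y<y'}\big(\sqrt{p_yq_{y'}}-\sqrt{p_{y'}q_y}\big)^2=1-\{1-h^2(p,q)\}^2\ge h^2(p,q).\qquad∎$$

**Lemma 3.** *Let $x_1,\dots,x_m$ be independent with law $Q$, where $1\le m\le N$, and let $Q_m$ be their empirical law. Fix $a(x,y)\in[1/N,1]$, and put $g_\beta(x)=h^2\{\pi^a(\cdot|x),\pi^a_\beta(\cdot|x)\}$. Then*
$$E\sup_\beta(Qg_\beta-2Q_mg_\beta)\le CdL/m.$$

**Proof.** We use offset symmetrization, as in Liang et al. (2015). Let $x_i'$ be an independent copy of the sample, let $e_i$ be independent random signs, and write $g_i=g_\beta(x_i)$ and $g_i'=g_\beta(x_i')$. The left side is at most
$$\frac1mE\sup_\beta\sum_i(g_i'-2g_i)=\frac1mE\sup_\beta\sum_i\Big\{\frac32e_i(g_i'-g_i)-\frac12(g_i+g_i')\Big\}.$$
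Condition on the $2m$ points, and call the last sum $Y_\beta$. Since $(g_i'-g_i)^2\le g_i+g_i'$, we have $E\exp(4Y_\beta/9)\le1$. The expected maximum over representatives of the classes in Lemma 1 is therefore at most $(9/4)23dL$. Passing to all $\beta$ adds at most $4m/N$. ∎

**Lemma 4.** *In step $t$ of Algorithm 2, condition on the earlier steps, and write $a=a_t$ and $\bar a=E_x\langle a,\pi\rangle$. There is an absolute constant $C_1$ with*
$$E\,E_xD_a(\pi,\tilde q_t)\le C_1\Big\{A(P)+kdL\Big(\frac1N+\frac{\bar a}n\Big)\Big\}.$$
*Under a correct model this also holds for the likelihood fit of Proposition 1.*

**Proof.** Note that $a\ge r\ge1/N$. Given their number $m$, the retained points are independent. Their covariate law is $dQ=\langle a,\pi\rangle\,dP_x/\bar a$, and their response law is $\pi^a$. In the notation of Lemma 3,
$$\bar a\,Qg_\beta=E_xD_a(\pi,\pi_\beta)\le2H_P(\pi_\beta).\tag{S.2}$$
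For $m\ge1$, apply the Fact conditionally on the covariates, and then apply Lemma 3. This gives
$$E(Qg_{\hat\beta_t}\mid m)\le C\Big(\inf_\beta Qg_\beta+\frac{dL}{m+1}\Big),\tag{S.3}$$
which is trivial for $m=0$. The variable $m$ is the minimum of $\lfloor n/k\rfloor$ and a binomial variable with parameters $\lfloor N/k\rfloor$ and $\bar a$. Hence $E(m+1)^{-1}\le k/n+k/(N\bar a)$. Multiplying (S.3) by $\bar a$ and using (S.2) proves the claim.

For the likelihood fit we establish (S.3) by the usual bracketing argument. Condition on the covariates, and put $p_i=\pi^a(\cdot|x_i)$. For a class of Lemma 1, let $b_i(y)$ be the supremum of $\pi^a_\beta(y|x_i)$ over the class, and put
$$Y=\frac12\sum_i\log\frac{b_i(y_i)}{p_i(y_i)}+\sum_i\Big\{1-\sum_y\sqrt{p_i(y)b_i(y)}\Big\}.$$
Since $ze^{1-z}\le1$, we have $Ee^Y\le1$. The expected maximum of $Y$ over the classes is therefore at most $23dL$.

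For the class of $\hat\beta_t$, the first term of $Y$ is at least $-1/2$. The second is at least $mQ_mg_{\hat\beta_t}-m/N$, because $b_i$ exceeds each member of its class by total mass at most $N^{-2}$. Thus $E\,mQ_mg_{\hat\beta_t}\le23dL+3/2$, and Lemma 3 gives (S.3). ∎

### S2. Proofs of Theorem 1, Proposition 1 and the Corollaries

The claims about reading and retaining points are immediate from the algorithm. In Steps 1–3 we fix $x$.

*Step 1: $w_k=1$.* By induction, $u_t\le w_t\le1$, and both sequences are nondecreasing. We show that $v_t<1$ implies
$$w_tu_t\ge w_{t-1}u_{t-1}/\delta.\tag{S.4}$$
This is clear if $v_t>w_{t-1}/\delta$. Otherwise $v_t\le\kappa$, where $\kappa=\min(1,w_{t-1}/\delta)$. Choose $y$ with $a_t(y)=v_t\{1-\tilde q_t(y)\}$. This number is below one, so (3.3) and (S.1) give
$$\frac{4u_{t-1}}\delta+2\kappa\{1-q_{t-1}(y)\}\le2v_t\{1-q_{t-1}(y)\}+4v_th^2(\tilde q_t,q_{t-1}).$$
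Hence $v_th^2(\tilde q_t,q_{t-1})\ge u_{t-1}/\delta$, and
$$w_tu_t\ge\max(w_{t-1},v_t)\min(w_{t-1},v_t)\,h^2(\tilde q_t,q_{t-1})\ge w_{t-1}u_{t-1}/\delta.$$
If $w_k<1$, then (S.4) holds for every $t$. This gives $w_k^2\ge w_ku_k\ge r^2\delta^{-k}\ge1$, a contradiction.

*Step 2: the state is controlled by the fitting errors.* Put $Z_t=r+4\sum_{s\le t}D_{a_s}(\pi,\tilde q_s)$. We claim that
$$w_th^2(\pi,q_t)\le Z_t,\qquad u_t\le2Z_t.\tag{S.5}$$
Both inequalities hold at $t=0$. Lemma 2 gives $v_th^2(\pi,\tilde q_t)\le Z_t-Z_{t-1}$, which yields the first by induction. The second follows from
$$\min(w_{t-1},v_t)h^2(\tilde q_t,q_{t-1})\le2v_th^2(\pi,\tilde q_t)+2w_{t-1}h^2(\pi,q_{t-1})\le2Z_t.$$

*Step 3: the acceptance rate.* Let $y^*$ be a mode of $\pi$, and put $b=1-\pi(y^*)$. By (S.1) and (S.5),
$$\langle a_t,\pi\rangle\le b+a_t(y^*)\le b+\frac{4u_{t-1}}\delta+4b+\frac{8w_{t-1}}\delta h^2(\pi,q_{t-1})\le5b+\frac{16Z_{t-1}}\delta.$$

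*Step 4: averaging.* Put $z_t=E\,E_xZ_t$ and $C_0=64C_1$. Lemma 4 and Step 3 give
$$z_t\le\Big(1+\frac1k\Big)z_{t-1}+4C_1\Big\{A(P)+\frac{kdL}N\Big\}+\frac{\delta B(P)}k.$$
Therefore $z_k\le e\{r+4C_1kA(P)+4C_1k^2dL/N+\delta B(P)\}$. By Step 1 and (S.5), $EH_P(\hat\pi)\le z_k$. This proves Theorem 1. Since Lemma 4 covers both fits, it also proves Proposition 1. ∎

Corollary 1 combines Theorems 1 and 2; its upper bound is trivial when $\delta>1$. In the table, the one-step upper bound is (S.3) with $a=1$ and $m=n$. The last row follows by taking $k=\lceil2L\rceil$.

For Corollary 2, let $P$ be the contaminated law, and let $\pi_0,\pi_Q$ be the response laws under $P_0,Q$. Then $\pi=(1-\tau)\pi_0+\tau\pi_Q$ for a function $\tau(x)\in[0,1]$ with $E_P\tau=\varepsilon$, and $h^2(\pi,\pi_0)\le\tau$. Thus $A(P)\le\varepsilon$. Also $B(P)\le B(P_0)+\varepsilon$. Since $P_0\le2P$, the triangle inequality gives $H_{P_0}(\hat\pi)\le4\varepsilon+4H_P(\hat\pi)$. Theorem 1 completes the proof. ∎

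### S3. A Lemma on Hidden Subpopulations

Consider the following random law. There are $K\le n$ strata, and stratum $j$ has an independent hidden vector $\nu^j$, uniform on $[0,1]^{k+1}$. Each point chooses a stratum uniformly and a *type* $\tau$ from a finite set with probability $\mu_\tau$. It is then drawn from a law $Q_\tau(\cdot|\nu^j)$. Its covariates are placed in the $j$th block of coordinates, with zeros elsewhere.

Each type has a *depth* in $\{0,\dots,k+1\}$. If the depth is $s$, then $Q_\tau(\cdot|\nu)$ depends only on $\nu_1,\dots,\nu_s$. Put $\rho=K/(144kn)$.

**Lemma 5.** *Suppose that, for each $t\le k$, the types of depth greater than $t$ can be split into two sets $\mathcal T_{t,s}$, $s\in\{t-1,t\}$, such that, as measures,*
$$\sum_{\tau\in\mathcal T_{t,s}}\mu_\tau E\{Q_\tau(\cdot|\nu)\mid\nu_1,\dots,\nu_s\}\le\rho\sum_{\mathrm{depth}(\tau)\le s}\mu_\tau Q_\tau(\cdot|\nu).\tag{S.6}$$
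*Then, for any $k$-step scheme with budget $n$, there are random outputs $\hat\pi^{1},\dots,\hat\pi^{K}$ such that $(\hat\pi^j,\nu^j_1,\dots,\nu^j_k)$ is independent of $\nu^j_{k+1}$ and*
$$\frac1K\sum_j\Pr(\hat\pi^j\ne\hat\pi)\le\frac14.$$

**Proof.** Generate each point from its stratum, its type, independent noise and the hidden vector. Implement the sampling with uniform coins $U_{t,i}$.

Fix $j$. The *censored run* uses the same random variables as the real run, but in step $t$ it refuses all points of stratum $j$ whose depth exceeds $t$. Let $\hat\pi^j$ be its output. Its history through step $t$ does not involve $\nu^j_{t+1},\dots,\nu^j_{k+1}$. This proves the independence claim.

In the censored run, call $i$ a *$(t,s)$-hit* if it lies in stratum $j$, has depth at most $s$, was not retained before step $t$, and satisfies $U_{t,i}\le a_{t,i}(x_i,y_i)$. This definition ignores whether scan $t$ was halted before $i$. Let $E_{t,s,i}$ be the event that:

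- (a) in no earlier step $t'$ did the scan reach $i$ with $U_{t',i}\le a_{t',i}(x_i,y_i)$;
- (b) $U_{t,i}\le a_{t,i}(x_i,y_i)$;
- (c) fewer than $n'=\lceil8n/K\rceil$ indices before $i$ are $(t,s)$-hits.

Let $n_j$ be the number of points of stratum $j$ retained in the real run. Suppose that the two runs differ and that $n_j<n'$. At their first difference, some $E_{t,s,i}$ occurs with $i$ in stratum $j$ and of a type in $\mathcal T_{t,s}$.

To bound this probability, condition on the seed, the other strata's hidden vectors, $\nu_1^j,\dots,\nu_s^j$, and the strata, types, noises and coins of all points other than $i$. Consider the censored run in which point $i$ is also always refused. Since $s\ge t-1$, its first $t-1$ steps, its functions $a_{t,\cdot}$ and its count in (c) are now fixed. It agrees with the censored run until the scan first reaches $i$ with a successful coin.

Hence $E_{t,s,i}$ is a fixed condition on $(x_i,y_i)$ and the coins of $i$. The remaining coordinates of $\nu^j$ are still independent and uniform, so (S.6) gives
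$$\Pr(E_{t,s,i},\ i\text{ in stratum }j,\ \text{type in }\mathcal T_{t,s})\le\rho\Pr(E_{t,s,i},\ i\text{ in stratum }j,\ \text{depth}\le s).$$
The event on the right makes $i$ one of the first $n'$ hits, so it occurs for at most $n'$ indices. Summing over $i,s,t$ gives
$$\Pr(\hat\pi^j\ne\hat\pi)\le\Pr(n_j\ge n')+2k\rho n'.$$
The average over $j$ is at most $n/(Kn')+2k\rho n'\le1/8+1/8$, since $n'\le9n/K$. ∎

### S4. Proofs of Theorems 2 and 3

Each law used below is a total variation limit of members of $\mathcal P(B)$ with the same covariate law, obtained by sending coefficients to infinity. Along such a sequence, the law of the history converges in total variation, and $H_P(q)$ converges uniformly in $q$. The budget constraint therefore passes to the limit, and risk lower bounds pass back to $\mathcal P(B)$.

**Proof of (3.5).** Put $K=d-1$, and let $e_1,\dots,e_d$ be the coordinate vectors. In both constructions, the remaining mass is placed at $e_d$ with response 1.

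First give each $e_j$, $j\le K$, mass $1/N$ and a deterministic response chosen by a fair coin. With probability at least $1/4$, $e_j$ is absent from the data. The expected loss at $e_j$ is then at least $1-2^{-1/2}>1/4$. Hence $R_k\ge K/(16N)$.

Next give each $e_j$, $j\le K$, mass $B/K$, with $\pi(1|e_j)=\theta_j\in[1/4,3/4]$. The Bayes error is at most $B/2$. The score $s_i$ of point $i$ with respect to $\theta$ has norm at most 4, and the score of the history is $\sum_iE(s_i\mid\text{history})$.

Reveal the sampling decisions one at a time. Given the seed, the likelihood of the decisions factorizes over the points, so the points stay conditionally independent. A decision about point $i$ thus changes only the $i$th term of the score. The new value of that term is a fixed vector unless the point is retained, and it always has norm at most 4. The conditional second moment of the martingale increment is therefore at most 64 times the conditional probability of retention. It follows that the Fisher information of the history has trace at most $64n$.

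The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of each coordinate below by the reciprocal of its average Fisher information plus the information of the prior. With a fixed smooth product prior, this gives
$$\sum_jE\{\hat\pi(1|e_j)-\theta_j\}^2\ge \frac{K^2}{64n+CK}.$$
Since $h^2(p,q)\ge(p_1-q_1)^2/2$ and $K\le n$, we obtain $R_k\ge cBK/n$. ∎

**Proof of (3.6).** Use Section S3 with $K=\lfloor d/(2k+3)\rfloor\ge d/(10k)$. The types are $l=0,\dots,k+1$, with depth $l$ and
$$\mu_l\propto\alpha^{\lfloor l/2\rfloor},\qquad\alpha=\rho/2.$$
A point of type $l$ has an address $\xi\in[0,1]^{k+1}$. Its first $l$ coordinates equal those of $\nu$, and the others are independent and uniform. Its covariate block is $(1,\xi_1,\xi_1^2,\dots,\xi_{k+1},\xi_{k+1}^2)$. Its response is 1 for even $l$ and 2 for odd $l$.

This law is the limit, as $\lambda\to\infty$, of the logistic laws with linear predictor
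$$\lambda\Big\{(-1)^{k+1}+\sum_{l=1}^{k+1}(-1)^{l-1}\lambda^{k+2-l}(\xi_l-\nu_l)^2\Big\}.$$
Indeed, at a point of type $l$ the leading nonzero term almost surely has sign $(-1)^l$.

Let $\mathcal T_{t,s}$ contain the types $l>t$ with the same parity as $s$. Given $\nu_1,\dots,\nu_s$, the average law of each such type is exactly $Q_s$. Their total probability is at most $\mu_s\alpha/(1-\alpha)\le\rho\mu_s$. Thus (S.6) holds.

Let $X_j(q)\in[0,1]$ be the mean of $1-q(y|x)$ under the equal mixture of types $k$ and $k+1$ in stratum $j$. These types have opposite responses, and their covariate laws coincide after averaging over $\nu^j_{k+1}$. Hence $EX_j(\hat\pi^j)=1/2$, and Lemma 5 gives $K^{-1}\sum_jEX_j(\hat\pi)\ge1/4$.

At a point with deterministic response $y$, the loss is $1-\sqrt{q(y|x)}\ge\{1-q(y|x)\}/2$. Therefore
$$R_k\ge\mu_{k+1}/4\ge\alpha^{\lceil k/2\rceil}/16.$$
Finally, $\alpha\ge d/(2880k^2n)$. ∎

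**Proof of Theorem 3.** The construction is in the spirit of pointer chasing (Nisan and Wigderson, 1993). Take $K=\lfloor d/(3k+3)\rfloor\ge d/(12k)$. Regard the coefficients of a stratum as those of $k+1$ quadratic polynomials $g_1,\dots,g_{k+1}$, and put $g_0=g_{k+2}=0$. Let $x(l,z,z')$ be the covariate vector whose linear predictor is $g_l(z')-g_{l-1}(z)$. All responses equal 1. There are two kinds of types.

- For $2\le l\le k+2$, a *background* type has covariate $x(l,z,z')$ with $z,z'$ independent and uniform on $[0,1]$. It has depth 0 and relative weight 1.
- For $1\le l\le k+1$, a *planted* type has covariate $x(l,\nu_{l-1},\nu_l)$, where $\nu_0=0$. It has depth $l$ and relative weight $\rho$.

Every type has probability at least $\mu=\rho/(2k+2)$. The choice $g_l(z)=\lambda\{l-\lambda^{k+2-l}(z-\nu_l)^2\}$ sends all linear predictors to $+\infty$ almost surely as $\lambda\to\infty$. So this law is again a limit of members of $\mathcal P(B)$.

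Given $\nu_1,\dots,\nu_{t-1}$, a planted type $l>t$ has the same average law as background type $l$. Thus (S.6) holds with all these types in $\mathcal T_{t,t-1}$.

For a coefficient vector $\beta$, use its polynomials in stratum $j$ to define
$$X_j(\beta)=\frac12\mathbb I\{g_{k+1}(\nu^j_{k+1})\le0\}+\frac12\int_0^1\mathbb I\{g_{k+1}(z)>0\}\,dz.$$
For the output of the censored run, $EX_j=1/2$. By Lemma 5, $\bar X=K^{-1}\sum_jX_j(\hat\beta)$ has mean at least $1/4$. Hence $\Pr(\bar X\ge1/8)\ge1/7$.

The linear predictors of the planted types sum to $g_{k+1}(\nu^j_{k+1})$. If this sum is nonpositive, so is one of its terms. If $g_{k+1}(z)>0$, the predictor of background type $k+2$ is negative at $z$. A nonpositive predictor incurs loss at least $1/4$, so $H_P(\pi_{\hat\beta})\ge\mu\bar X/2$.

Since $\mu\ge cd/(k^3n)$, some value of the hidden vectors gives the asserted loss with probability at least $1/7$. Passing to a large finite $\lambda$ and reducing $c$ completes the proof. ∎

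### S5. Proof of Theorem 4

By Theorem 1, $\epsilon=EH_P(\hat\pi)\le CdL^3(1/N+B/n)$. The choice of $M$ gives
$$M\epsilon\le CdL^3,\qquad 1/M\le C(1/N+B/n).$$
As in Step 3 of Section S2, inequality (S.1) shows that the second phase retains at most $M(3B+4\epsilon+1/N)\le n/3$ points in expectation.

Each $\ell_i$ is convex, and it is continuous as a map into $[0,\infty]$. This is standard for three of the links. For the cumulative link, use $\sigma(a)-\sigma(b)=\sigma(a)\sigma(-b)(1-e^{b-a})$. The negative logarithm of this expression is convex and increasing in $b$, and $b$ is a maximum of linear functions.

*Step 1: small certificates.* For $S\subset\mathcal I$, let $\mathrm{sol}(S)$ be the pair $(\gamma,\beta)$ obtained from (4.7) with $T_S$ in place of $T_{\mathcal I}$. Put $\mathrm{sol}(S)=\infty$ if there is none. Order solutions first by $\gamma$ and then by $\|\beta\|$. Enlarging $S$ can only raise the solution in this order, and nested sets of equal rank have the same solution.

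We claim that every $S$ has a subset $S^\circ$ of size at most $2(m+d+2)$ with $\mathrm{sol}(S^\circ)=\mathrm{sol}(S)$.

Put $F_\gamma=\max\{-m\Lambda/2,(G-\gamma)/2\}$, so that feasibility at level $\gamma$ means $F_\gamma+T_S\le0$. Suppose that $F_\gamma+T_S>0$ on a closed ball. We show that the same holds for a subset of $S$ of size at most $m+d+2$.

If the function is identically infinite on the ball, apply Helly's theorem to the ball and the domains of $G$ and the $f_i$. Otherwise let $\beta^\circ$ minimize it over the ball. All the functions are finite near $\beta^\circ$, and
$$T_S=\max\Big\{\sum_i\alpha_if_i:\ \alpha\in[0,1]^S,\ \sum_i\alpha_i\le m\Big\}.$$
The optimality condition gives a maximizing $\alpha$ at $\beta^\circ$ and subgradients $\zeta_i$ of the $f_i$ such that $\beta^\circ$ also minimizes
$$F_\gamma(\beta)+\sum_i\alpha_i\{f_i(\beta^\circ)+\zeta_i^T(\beta-\beta^\circ)\}$$
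over the ball. Consider the polytope in $[0,1]^S$ on which $\sum\alpha_i$, $\sum\alpha_if_i(\beta^\circ)$ and $\sum\alpha_i\zeta_i$ keep their values. A vertex has at most $d+2$ fractional coordinates, so its support $S'$ has size at most $m+d+2$. The displayed function is unchanged at this vertex and is a lower bound for $F_\gamma+T_{S'}$. Hence $F_\gamma+T_{S'}>0$ on the ball.

Since $S$ has finitely many subsets, exhaustion by closed balls extends this statement to open balls and to $\mathbb R^d$. If $\mathrm{sol}(S)=(\gamma,\beta)$, apply it to $F_{\gamma-1}$ on $\mathbb R^d$ and to $F_\gamma$ on the open ball of radius $\|\beta\|$ about zero, and unite the two subsets. If $\mathrm{sol}(S)=\infty$, choose a subset that works on $\mathbb R^d$ for infinitely many $\gamma$. This proves the claim.

*Step 2: solving (4.7) by Poisson steps.* Say that $i\notin S$ *violates* $S$ if $\mathrm{sol}(S)=(\gamma,\beta)$ and $f_i(\beta)$ exceeds the $m$th largest $f_{i'}(\beta)$ with $i'\in S$. That value is taken to be zero when $|S|<m$. Put $\Delta=3m+2d+4$. Two facts follow from Step 1.

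(i) If $\mathrm{sol}(S)\ne\mathrm{sol}(\mathcal I)$, some element of $\mathcal I^\circ$ violates $S$. Otherwise the solution for $S$, which must be finite, would remain feasible for $S\cup\mathcal I^\circ$.

(ii) At most $\Delta$ elements $i\in S$ violate $S\setminus\{i\}$. Indeed, deleting $i\notin S^\circ$ leaves the solution unchanged, and such an $i$ can violate only if its $f_i$ is among the $m$ largest.

Start with weights $\omega_i=1$, and put $\Omega_t=M\{1+1/(2\Delta)\}^{t-1}$. In round $t$, include each $i\in\mathcal I$ in a set $S_t$ independently with probability $p_i=\min(1,2\Delta^2\omega_i/\Omega_t)$. Then double the weights of the violators of $S_t$. The $U_i$ and the coins are part of the seed, and each weight is computable from its point and the history. Each round is therefore one step of Algorithm 1.

As in the sampling lemma of Gärtner and Welzl (2001), fact (ii) gives, conditionally on the data and the earlier rounds,
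$$E\sum_ip_i\,\mathbb I(i\text{ violates }S_t)\le\sum_i\Pr(i\in S_t,\ i\text{ violates }S_t\setminus\{i\})\le\Delta.$$
A violator has $p_i<1$, so the expected weight added is at most $\Omega_t/(2\Delta)$. By induction, the expected total weight before round $t$ is at most $\Omega_t$. Hence $E|S_t|\le2\Delta^2$.

Run $t^*=\lceil6\Delta L\rceil$ rounds. If no $S_t$ has the solution of $\mathcal I$, then by (i) some point is a violator in at least $t^*/\Delta$ rounds. In the last of these rounds it has $p_i<1$, so
$$2^{t^*/\Delta-1}<\tfrac12Ne^{t^*/(2\Delta)}.$$
This is impossible, because $6(\log2-1/2)>1$. Hence $\mathrm{sol}(\bigcup_tS_t)=\mathrm{sol}(\mathcal I)$. We have $t^*=O(dL^5)$, and the expected number of points retained is at most $2\Delta^2t^*=O(d^3L^{13})$, which is at most $n/3$.

*Step 3: the true parameter is feasible.* Write $\ell_i^*=\ell_i(\beta^*)$, and put
$$\Gamma=\sum_{U_i\le a_i}\frac{(\ell_i^*-\Lambda a_i)_+}{a_i}+\sum_{i\in\mathcal I}f_i(\beta^*).$$
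After integration over $U_i$, point $i$ contributes at most $(1+\log N)(3\ell_i^*-\Lambda a_i)_+$.

Let $p=\pi(y_i|x_i)$. If $p\ge(NJ)^{-2}$, then $\log(1/p)\le(1-p)\{1+\log(1/p)\}\le3L(1-p)$. By (S.1),
$$(3\ell_i^*-\Lambda a_i)_+\le36L\,h^2\{\pi(\cdot|x_i),\hat\pi(\cdot|x_i)\}.$$
Responses of smaller probability contribute at most $3/N$ to the expectation of $(3\ell_i^*-\Lambda a_i)_+$, since $p\log(1/p)\le\sqrt p$. Therefore
$$E\Gamma\le M(1+L)(36L\epsilon+3/N)\le C_2dL^5.$$
Take $C_3=3C_2$. With probability at least $0.95$, $\Gamma\le20C_2dL^5\le m\Lambda/2$. On this event $T_{\mathcal I}(\beta^*)\le m\Lambda/2$, so (4.7) has a solution, and
$$G(\hat\beta)+2T_{\mathcal I}(\hat\beta)\le G(\beta^*)+2T_{\mathcal I}(\beta^*)+1.\tag{S.7}$$

*Step 4: an exponential inequality.* Condition on $\hat\pi$ and the $M$ covariates, and fix a representative $\beta$ of a class in Lemma 1. For one point, write $p=\pi(\cdot|x)$, $q=\pi_\beta(\cdot|x)$, $\ell=-\log q_y$ and $\ell^*=-\log p_y$. Define
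$$W=\mathbb I(U\le a)\frac{(\ell\wedge\Lambda a)-(\ell^*\wedge\Lambda a)}a,\qquad W'=\Lambda\,\mathbb I(a<U\le\ell/\Lambda),\qquad V=W+2W'.$$
Put $\bar q_y=\max(q_y,e^{-\Lambda})$. Integrating over $U$ and using $\log z\le2(\sqrt z-1)$ gives
$$E(W+W')=E\{(\ell\wedge\Lambda)-(\ell^*\wedge\Lambda a)\}\ge\sum_yp_y\log\frac{p_y}{\bar q_y}\ge2h^2(p,q)-\frac1N.$$
With $\psi(z)=\{\log(1/z)\wedge\Lambda\}^{1/2}$, factoring a difference of squares gives the first inequality in
$$EW^2\le4\Lambda\sum_yp_y\{\psi(q_y)-\psi(p_y)\}^2\le C\Lambda^2h^2(p,q).$$
For the second, bound each summand according to three cases.

- If $|q_y-p_y|>p_y/2$, the summand is at most $\Lambda p_y\le C\Lambda(\sqrt{p_y}-\sqrt{q_y})^2$.
- If $|q_y-p_y|\le p_y/2$ and $p_y\le1/2$, then $|\psi'|\le C/p_y$ between the two values. The summand is at most $C(\sqrt{p_y}-\sqrt{q_y})^2$.
- The remaining case concerns at most one category, and both values lie in $[1/4,1]$. There $\psi(z)$ is a Lipschitz function of $\sqrt{1-z}$, so the summand is at most $Ch^2(p,q)$.

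Also $|V|\le2\Lambda$ and $EV^2=EW^2+4\Lambda EW'$. Take $\lambda=c/\Lambda^2$ with $c$ small. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$Ee^{-\lambda V}\le\exp\{-\lambda h^2(p,q)+\lambda/N\}.$$
By independence and a union bound, with probability at least $0.98$ all representatives satisfy
$$\sum_ih^2(p_i,q_i)\le\sum_iV_i+(23dL+5)/\lambda.\tag{S.8}$$

*Step 5: conclusion.* Work on the events of Steps 3 and 4, and take the representative of the class of $\hat\beta$. Its losses, truncated at $\Lambda$, differ from those of $\hat\beta$ by at most $e^\Lambda(NJ)^{-20}\le N^{-2}$.

If $W_i'=\Lambda$, then $\ell_i(\hat\beta)\ge\Lambda U_i-N^{-2}\ge2\Lambda U_i/3$, so $f_i(\hat\beta)\ge\Lambda$. There are fewer than $m$ such indices, because $T_{\mathcal I}(\hat\beta)\le m\Lambda/2$. Hence $\sum_iW_i'\le T_{\mathcal I}(\hat\beta)$. Moreover,
$$\sum_iW_i\le G(\hat\beta)-G(\beta^*)+\sum_{U_i\le a_i}\frac{(\ell_i^*-\Lambda a_i)_+}{a_i}+1.$$
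Together with (S.7), these bounds give $\sum_iV_i\le2\Gamma+2$. By (S.8),
$$\sum_ih^2\{\pi(\cdot|x_i),\pi_{\hat\beta}(\cdot|x_i)\}\le CdL^5.$$

Finally, apply Lemma 3 with $a=1$ to the $M$ covariates. Its supremum is nonnegative, because $g_{\beta^*}=0$. By Markov's inequality it is at most $CdL/M$ with probability at least $0.97$. All three events hold with probability at least $0.9$, and then $H_P(\pi_{\hat\beta})\le CdL^5/M$. This is (4.8). ∎

## References

Baraud, Y. and L. Birgé (2018). Rho-estimators revisited: General theory and applications. *The Annals of Statistics 46*, 3767–3804.

Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 42*, 273–325.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM 42*, 488–499.

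Fithian, W. and T. Hastie (2014). Local case-control sampling: Efficient subsampling in imbalanced data sets. *The Annals of Statistics 42*, 1693–1724.

Foster, D. J., S. Kale, H. Luo, M. Mohri, and K. Sridharan (2018). Logistic regression: The importance of being improper. In *Conference on Learning Theory*.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation 121*, 256–285.

Fu, L. and Y. Ning (2026). Active estimation and inference for logistic regression with imbalanced data. arXiv:2612.39416.

Gärtner, B. and E. Welzl (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry 25*, 569–590.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Haghtalab, N., O. Montasser, and M. Qiao (2025). Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507.

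Han, L., K. M. Tan, T. Yang, and T. Zhang (2020). Local uncertainty sampling for large-scale multiclass logistic regression. *The Annals of Statistics 48*, 1770–1788.

Hazan, E., T. Koren, and K. Y. Levy (2014). Logistic regression: Tight bounds for stochastic and online optimization. In *Conference on Learning Theory*.

Imberg, H., M. Axelson-Fisk, and J. Jonasson (2023). Optimal subsampling designs. arXiv:2304.03019.

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*.

Munteanu, A., C. Schwiegelshohn, C. Sohler, and D. P. Woodruff (2018). On coresets for logistic regression. arXiv:1805.08571.

Nisan, N. and A. Wigderson (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing 22*, 211–219.

Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning 5*, 197–227.

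Wang, H. (2019). More efficient estimation for logistic regression with optimal subsamples. *Journal of Machine Learning Research 20*(132), 1–59.

Wang, H. and J. K. Kim (2022). Maximum sampled conditional likelihood for informative subsampling. *Journal of Machine Learning Research 23*; arXiv:2011.05988.

Wang, H., R. Zhu, and P. Ma (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association 113*, 829–844.

Wang, L. and N. M. Xi (2026). Optimal subsampling beyond first order: Pooling with a self-sizing pilot. arXiv:2612.11341.

Yao, Y. and H. Wang (2019). Optimal subsampling for softmax regression. *Statistical Papers 60*, 585–599.

Ye, Z., J. Yu, and M. Ai. Optimal subsampling for multinomial logistic models with big data. *Statistica Sinica*, Preprint SS-2022-0277, doi:10.5705/ss.202022.0277.
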